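# A Memory Threshold for Online Decision-Making in Generic Combinatorial Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed for online combinatorial decision problems with full information and an oblivious adversary. If each of $N$ structures is an $m$-subset of $d$ elements and costs are linear, mirror descent has regret $O(m\sqrt{T\ln d})$ using $O(d\log T)$ bits. We show that slightly less memory typically forfeits almost all the benefit of the $d$-dimensional representation. For every $\delta\in(0,1)$ there is a constant $A$ such that, if $m\ge(\ln N)^{10}$, $d\ge m^A$ and $N\ge d^A$, then on almost every space with these parameters, every algorithm with $d/m^A$ bits has regret at least $\min\{T,\sqrt{N^{1-\delta}T}\}$ for all $T$. Here $m$ may be polylogarithmic in $d$. Up to a factor $N^\delta\,\mathrm{polylog}(NT)$, this regret is already attained with polylogarithmic memory by treating the structures as unrelated experts. We also prove a lower bound with a shorter horizon for an explicit space. In contrast, on matroid and transportation polytopes we obtain small average regret with memory that depends on $d$ only polylogarithmically, given the rank or the number of locations.

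## 1 Introduction

In an online combinatorial decision problem, a learner repeatedly picks one of $N$ structures and pays a cost that is linear in a $d$-dimensional representation of it, with $d\ll N$. The representation lets algorithms keep $d$ numbers in place of $N$. Follow the Perturbed Leader [3] and Component Hedge [2] work this way, as does the low-dimensional online mirror descent (LDOMD) algorithm of Rajkumar and Agarwal [1], which handles general representations. Are these $d$ numbers necessary, even when a single decision takes far fewer bits to write down?

For the simplest space, that of $d$ experts, they are not. Following [5, 6], Peng and Rubinstein [7] obtained regret $\tilde O(\sqrt{dT})$ with polylogarithmic memory (see also [8]), nearly matching a lower bound of Srinivas et al. [5]. They asked about the tradeoff when the experts are structured or the loss vectors have a succinct representation. One might hope for regret $\mathrm{poly}(d)\sqrt T$ on every combinatorial space, using memory close to the size of one decision.

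In this work we show that this fails almost as badly as possible. In the parameter range of the abstract, on almost every space, an algorithm with $d/m^A$ bits has linear regret for $N^{1-\delta}$ trials (Theorem 3). This holds even if it sees every loss vector in full and has unlimited computation within each trial. With $O(d\log T)$ bits, the average regret becomes small after $O(m^2\ln d)$ trials. The horizon $N^{1-\delta}$ can be as large as $\exp(d^{\Omega(1)})$, whereas the lower bound of [5] concerns horizons polynomial in the dimension and the inverse accuracy.

The result is in the spirit of the time-space lower bounds of Raz [9] and Garg et al. [10]. Those concern learning problems, such as parity learning, whose losses have no low-dimensional linear representation. Memory lower bounds are also known for convex optimization with a gradient oracle [11] and for detecting planted structures [12].

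Our proof borrows several ideas. Dekel et al. [13] used noise at many time scales for a bandit lower bound. Truncated likelihood ratios come from the low-degree method [14], and Forbes and Kelley [15] used noise to suppress high-degree terms of branching programs. Moment bounds on what a short message reveals appear in [16]. The new step is to combine these so that the learner's low-degree information is reset at every time scale.

Section 2 gives background. Section 3 states the main result and proves a general lower bound, which Sections 4 and 5 apply to generic spaces and to an explicit one. Section 6 treats matroid and transportation polytopes.

## 2 Preliminaries and Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $w_B=\prod_{e\in B}w_e$, and $\|F\|_r=(\mathbf E|F|^r)^{1/r}$ for a random variable $F$. The Hellinger distance is given by $H^2(p,p')=\sum_v(\sqrt{p(v)}-\sqrt{p'(v)})^2$. It is a metric, it dominates total variation, and it does not increase under marginalization.

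**Problem Setup.** We are given a set $\mathcal C$ of $N$ structures and a representation $\phi:\mathcal C\to\mathbb R^d$. On trial $t$ the algorithm predicts $c^t\in\mathcal C$, sees $\ell^t\in[0,1]^d$, and pays $\phi(c^t)\cdot\ell^t$. Its regret is
$$R_T=\sum_{t\le T}\phi(c^t)\cdot\ell^t-\min_{c\in\mathcal C}\sum_{t\le T}\phi(c)\cdot\ell^t .$$
Until Section 6, structures are $m$-subsets of $[d]$ and $\phi(c)$ is the indicator vector of $c$.

An *$S$-bit algorithm* carries one of at most $2^S$ states between trials. Its prediction is any function of the state, and its next state is any function of the state and $\ell^t$. Both functions may also depend on $\mathcal C$, $T$, $t$ and a read-only random string of unlimited length. The minimax regret is
$$\mathcal R_T(\mathcal C,S)=\inf_{S\text{-bit algorithms}}\ \sup_{\ell^1,\dots,\ell^T}\mathbf E[R_T].$$

**Mirror Descent.** The lazy form of LDOMD with the entropic regularizer depends only on the cumulative loss vector. Rounding losses to multiples of $1/T$ changes the regret by $O(m)$, so the standard analysis gives the following.

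**Theorem 1** (Large memory [1, 2, 4]). *With $S=O(d\log(T+1))$ bits, $\mathcal R_T(\mathcal C,S)=O(m\sqrt{T\ln d})$.*

**Experts with Small Memory.** We use the following consequence of [7, Theorem 1.1].

**Theorem 2** (Small memory [7]). *For $n$ experts with obliviously chosen losses in $[0,1]$, there is an algorithm with $\mathrm{polylog}(nT)$ bits and expected regret $\sqrt{nT}\,\mathrm{polylog}(nT)$.*

With one expert per structure, this gives regret $m\sqrt{NT}\,\mathrm{polylog}(NT)$.

**Moment Inequalities.** Let $r\ge2$, let $V$ take at most $2^{r/2}$ values, and put $\pi_v=\mathbf P(V=v)$. The inequalities of Hölder and Jensen give
$$|\mathbf E[F\mid V=v]|\le\pi_v^{-1/r}\|F\|_r,\qquad \mathbf E\,\pi_V^{-j/r}\le2^{j/2}\quad(0\le j\le r).\tag{1}$$

Let $F$ be multilinear in independent mean-zero variables $w_e\in[-1,1]$. Replacing these variables by uniform signs can only increase $\|F\|_r$: round each $w_e$ to a sign with mean $w_e$ and apply Jensen's inequality. If $F$ is homogeneous of degree $j$, Bonami's inequality [19] then bounds $\|F\|_r$ by $r^{j/2}$ times the Euclidean norm of its coefficients.

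## 3 A Lower Bound for Algorithms with Small Memory

**Theorem 3** (Memory threshold). *For every $\delta\in(0,1)$ there is a constant $A$ with the following property. Let $m\ge\max\{2,(\ln N)^{10}\}$, $d\ge m^A$ and $N\ge d^A$. Then all but a $1/N$ fraction of the families $\mathcal C$ of $N$ $m$-subsets of $[d]$ satisfy*
$$\mathcal R_T(\mathcal C,S)\ \ge\ \min\Big\{T,\ \sqrt{N^{1-\delta}\,T}\Big\}\qquad\text{for all }S\le d/m^A\text{ and }T\ge1 .$$

By Theorem 2 and the trivial bound $mT$, this is tight up to a factor $N^\delta\,\mathrm{polylog}(NT)$ whenever $S$ is large enough to run the algorithm of [7].

**Example 1** (A polylogarithmic window). *Take $d$ large, $N=d^{\lceil\ln d\rceil}$ and $m=\lceil(\ln N)^{10}\rceil$. With $\tilde O(d)$ bits, the regret is below $T/100$ after $\mathrm{polylog}(d)$ trials. With $d/\mathrm{polylog}(d)$ bits, it is at least $T$ for $d^{\Omega(\log d)}$ trials.*

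**Example 2** (Exponential horizons). *Fix $\gamma\in(0,1)$ and take $d$ large, $m=\lfloor d^{\gamma/A}\rfloor$ and $N=\lfloor\exp(m^{1/10})\rfloor$. With $d^{1-\gamma}$ bits, the regret is at least $T$ for $\exp(d^{\Omega(1)})$ trials.*

We first isolate what the proof needs from the space. Throughout Sections 3–5, $m$ exceeds a sufficiently large absolute constant $m_0$, and $\ln N\le m^{1/10}$. The parameter $r\ge m$ is an even integer, and $D$ is an integer with $1\le D\le m^{1/10}$. Put
$$b=\lceil m^{1/10}\rceil,\qquad\alpha=m^{-3/10},\qquad\Lambda=m^D .$$
Note that $\sum_{n\le D}\binom mn2^{-n}\le\Lambda$. For $I\subseteq[m]$, let $c(I)$ consist of the elements of $c$ whose positions in increasing order lie in $I$.

**Definition.** The space $\mathcal C$ is *$(r,D,\omega)$-opaque* if the conditions below hold. In them, $w_e,w'_e\in[-1,1]$ ($e\in[d]$) are any $2d$ independent mean-zero variables, $V$ is any jointly distributed variable with at most $2^{r/2}$ values, and $c$ is uniform on $\mathcal C$ and independent of all of these.

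- **(O1)** $\mathbf E|c\cap c'|\le m/16$ for every fixed $c'\in\mathcal C$.
- **(O2)** $\mathbf P\Big(\big|\sum_{B\subseteq c,\,1\le|B|\le D}\alpha^{|B|}\,\mathbf E[w_B\mid V]\big|>\frac1{4b}\Big)\le\omega$.
- **(O3)** $\big\|\mathbf E[w_{c(I)}w'_{c(I')}\mid V,c]\big\|_2^2\le\omega$ whenever $I,I'\subseteq[m]$ and $|I\cup I'|>D$.

Informally, a short message says little about the low-degree monomials of a typical structure, and almost nothing about its high-degree monomials.

**Theorem 4** (Regret in opaque spaces). *Let $\mathcal C$ be $(r,D,\omega)$-opaque. If $S\le r/m$, $T\le N$ and $T^{1+48/\ln m}\,m^{6D}\omega\le1$, then $\mathcal R_T(\mathcal C,S)\ge T$.*

### 3.1 The Adversary

Figure 1 describes a distribution over loss sequences. It plants one structure and covers it with fresh noise at every time scale.

---

**Multi-Scale Adversary**

**Parameters:** $a=\alpha/2$, $\ \nu=am/4$, $\ J=1+\lfloor\log_bT\rfloor$, and $\psi(x)=x/\nu$ clipped to $[-\frac14,\frac14]$

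**Initialize:**
- Draw $c^*\in\mathcal C$ uniformly.
- Identify trials $1,\dots,b^J$, in order, with the leaves of a complete $b$-ary tree of height $J$.
- Give each internal node an independent *mask* in $\mathbb R^d$, with i.i.d. coordinates of density $\frac12e^{-|x|}$.

**For** each trial $t$:
- Let $\zeta^t$ be the sum of the $J$ masks above leaf $t$, and let $\theta^t=a\phi(c^*)+\zeta^t$.
- Draw $\ell^t_e\in\{0,1\}$ independently with mean $\frac12-\psi(\theta^t_e)$.

---

Figure 1: The loss distribution. Only the first $T$ trials count toward the regret.

By fixing the random string, it suffices to consider deterministic algorithms. The main work is the following lemma, proved in Section 3.2.

**Lemma 5.** *Under the hypotheses of Theorem 4, every deterministic $S$-bit algorithm satisfies $\mathbf E|c^t\cap c^*|\le m/4$ for all $t\le T$.*

*Proof of Theorem 4.* Let $g(c)=\sum_{e\in c}\psi(\theta^t_e)$. Given $c^*$ and the masks, $c^t$ is independent of $\ell^t$. The expected regret against $c^*$ on trial $t$ is therefore $\mathbf E g(c^*)-\mathbf E g(c^t)$. Note that $J\le m^{1/10}$ and $a/\nu=4/m$.

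Each $\zeta=\zeta^t_e$ is symmetric with variance $2J$. Thus $\mathbf E\psi(\zeta)=0$, and Chebyshev's inequality gives $\mathbf P(|\zeta|\le\nu/8)\ge3/4$. On this event $\psi(\zeta+a)-\psi(\zeta)=4/m$. Since $\psi$ is nondecreasing, $\mathbf Eg(c^*)\ge3$.

For $s=a/(16J)$, symmetry gives
$$\mathbf Ee^{s\nu\psi(\zeta)}\le\mathbf E\cosh(s\zeta)=(1-s^2)^{-J}\le e^{2Js^2}.$$
Hence
$$\mathbf E\max_{c\in\mathcal C}\sum_{e\in c}\psi(\zeta^t_e)\le\frac{\ln N+2Jms^2}{s\nu}=\frac{64J\ln N}{a^2m}+\frac12\le1 .$$
As $\psi$ is $(1/\nu)$-Lipschitz, Lemma 5 gives $\mathbf Eg(c^t)\le1+\frac4m\mathbf E|c^t\cap c^*|\le2$. Each trial thus contributes at least $1$ to the expected regret. ∎

### 3.2 The Planted Structure Stays Hidden

*Proof of Lemma 5.* Modify the algorithm so that its state never changes from trial $t$ on. Then $c^t$ is a function of the state after all $b^J$ trials.

**Step 1: likelihood ratios.** Fix a node $\sigma$, a state $u$ and a vector $\theta\in\mathbb R^d$. The *reference experiment* starts the algorithm in state $u$ and runs it through the trials below $\sigma$. At each leaf, the vector generating the losses is $\theta$ plus the masks on the path from $\sigma$ to that leaf. Let $V$ be the final state and $f$ its law.

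Let $c$ be uniform on $\mathcal C$ and independent of the experiment. Norms below average over both. Let $p$ be the law of the final state when $\theta$ is replaced by $\theta+a\phi(c)$.

Adding $a$ to $\theta_e$ amounts to reweighting the experiment by a factor $1+w_e$:

- If $\sigma$ is internal with mask $\xi$, then $1+w_e=\exp(|\xi_e|-|\xi_e-a|)$.
- If $\sigma$ is a leaf, then $1+w_e$ is the ratio of the probabilities of the observed $\ell_e$ under $\theta_e+a$ and under $\theta_e$. In this case $|w_e|\le4a/\nu=16/m$.

In both cases the $w_e$ are independent, have mean zero, and satisfy $|w_e|\le\alpha$. Consequently
$$p(V)/f(V)=\sum_{B\subseteq c}\mathbf E[w_B\mid V].$$
Let $P$ be the part of this sum with $|B|\le D$. Then $|P-1|\le\Lambda$ and $\mathbf E[P\mid c]=1$. Let $G$ be the event $|P-1|\le\frac1{4b}$, and set
$$\widetilde P=1+(P-1)\mathbf 1_G-\mathbf E[(P-1)\mathbf 1_G\mid c],\qquad\tilde p=\widetilde Pf .$$
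The difference $P-\widetilde P$ is $(P-1)\mathbf 1_{G^c}$ minus its conditional mean given $c$. By (O2), applied to $w/\alpha$,
$$|\widetilde P-1|\le\frac1{2b},\qquad\|P-\widetilde P\|_2\le\Lambda\sqrt\omega.\tag{2}$$
In particular $\tilde p$ is a probability distribution for each $c$. These bounds do not depend on the height of $\sigma$, which is the purpose of the masks.

Since $\widetilde P\ge\frac12$, any distribution of the form $Lf$ satisfies
$$\mathbf E_cH^2(Lf,\tilde p)\le2\|L-\widetilde P\|_2^2.\tag{3}$$

Let $\eta_j$ be the supremum of $\mathbf E_cH^2(p,\tilde p)$ over nodes of height $j$ and over all $u$ and $\theta$. We claim that
$$\eta_0\le m^{5D}\omega,\qquad\eta_{j+1}\le120\,b\,\eta_j+m^{5D}\omega.\tag{4}$$

At a leaf, summing (O3) over the sets $I$ with $|I|>D$ gives
$$\|p/f-P\|_2\le(1+16/m)^m\sqrt\omega\le\Lambda\sqrt\omega .$$
By (2) and (3), $\eta_0\le8\Lambda^2\omega$, which proves the first part of (4).

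**Step 2: composing the children.** Let $\sigma$ have height $j+1$ and mask $\xi$. Let $U_0=u,U_1,\dots,U_b=V$ be the states at the boundaries of its children. Given $(\xi,U_{i-1})$, child $i$ runs its own reference experiment with vector $\theta+\xi$. Denote its objects by $p_i,\tilde p_i,P_i,\widetilde P_i$ and $w^i$.

The law $p$ is obtained by drawing $\xi$ and then applying the transitions $p_1,\dots,p_b$. Let $\hat p$ be obtained in the same way from $\tilde p_1,\dots,\tilde p_b$. Then
$$\hat p=\hat Lf,\qquad\hat L=\mathbf E\big[\textstyle\prod_i\widetilde P_i\mid V,c\big].$$

Every partial product of the $\widetilde P_i$ is at most $(1+\frac1{2b})^b\le2$. Apply the Hellinger chain rule (Lemma 10 in Appendix A) given $\xi$ and $c$, and then marginalize:
$$\mathbf E_cH^2(p,\hat p)\le30\sum_{i=1}^b\mathbf E\Big[\prod_{l<i}\widetilde P_l\cdot H^2(p_i,\tilde p_i)\Big]\le60\,b\,\eta_j.\tag{5}$$
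The last inequality uses that $(\xi,U_{i-1})$ is independent of $c$ in the reference experiment.

**Step 3: comparing $\hat p$ with $\tilde p$.** Put $W^i_e=\prod_{l\le i}(1+w^l_e)-1$. Given $\xi$, these variables are independent over $e$, have mean zero, and are bounded in absolute value by $(1+\alpha)^b-1\le\frac12$. Let $\mathcal G=(\xi,U_1,\dots,U_b)$ and
$$Q_i=\sum_{B\subseteq c,\ |B|\le D}\mathbf E[W^i_B\mid\mathcal G],$$
so that $Q_0=1$ and $|Q_i|\le\Lambda$.

Adding $a$ to the coordinates of $\theta$ in a set $B$ can be realized by reweighting at $\sigma$, or by reweighting at all its children. Thus $\prod_{e\in B}(1+w_e)$ and $\prod_{e\in B}(1+W^b_e)$ have the same conditional mean given $V$, for every $B$. Inclusion–exclusion gives $\mathbf E[w_B\mid V]=\mathbf E[W_B^b\mid V]$, and so
$$P=\mathbf E[Q_b\mid V,c].\tag{6}$$

Given $\xi$, fixing $U_1,\dots,U_b$ imposes a separate condition on the randomness inside each child. Hence, given $\mathcal G$, the vectors $w^i$ are independent, and the law of $w^i$ depends only on $(\xi,U_{i-1},U_i)$. Using $W^i_B=\sum_{B_1\cup B_2=B}W^{i-1}_{B_1}w^i_{B_2}$, we obtain
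$$Q_{i-1}P_i-Q_i=\sum_{\substack{B_1,B_2\subseteq c:\ |B_1|,|B_2|\le D\\ |B_1\cup B_2|>D}}\mathbf E\big[W^{i-1}_{B_1}w^i_{B_2}\mid\mathcal G\big].$$

The message $(U_1,\dots,U_b)$ takes at most $2^{bS}\le2^{r/2}$ values. Index $B_1,B_2$ by their positions in $c$, and apply (O3), given $\xi$, to $2W^{i-1}$ and $2w^i$. Each term has norm at most $2^{-|B_1|-|B_2|}\sqrt\omega$, so the sum has norm at most $\Lambda^2\sqrt\omega$. Together with (2) for child $i$, this gives
$$\|Q_{i-1}\widetilde P_i-Q_i\|_2\le2\Lambda^2\sqrt\omega .$$

Now telescope:
$$\prod_i\widetilde P_i-Q_b=\sum_{i=1}^b(Q_{i-1}\widetilde P_i-Q_i)\prod_{l>i}\widetilde P_l .$$
The right side has norm at most $4b\Lambda^2\sqrt\omega$. By (6), Jensen's inequality and (2), we get $\|\hat L-\widetilde P\|_2\le5b\Lambda^2\sqrt\omega$. Hence (3) gives
$$\mathbf E_cH^2(\hat p,\tilde p)\le50b^2\Lambda^4\omega .$$
Combine this with (5), using $H^2(p,\tilde p)\le2H^2(p,\hat p)+2H^2(\hat p,\tilde p)$ and $100b^2\le m$. This proves (4).

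**Step 4: the root.** By (4) and $J\le1+\log_bT$,
$$\eta_J\le(121b)^Jm^{5D}\omega\le121b\;T^{1+48/\ln m}m^{5D}\omega\le121b/m\le1/64 .$$
At the root, take $\theta=0$ and the initial state. Then $p$ is the true law of the final state given $c^*=c$.

Under $f$ the prediction $c^t$ is independent of $c$, so $|c^t\cap c|/m$ has mean at most $1/16$ by (O1). Under $\tilde p\le2f$ its mean is at most $1/8$. Under $p$ its mean is therefore at most $1/8+\sqrt{\eta_J}\le1/4$. ∎

### 3.3 Longer Horizons

Linear regret at one horizon gives a lower bound at all later horizons. The proof is in Appendix A.

**Lemma 6.** *If $\mathcal R_{T_0}(\mathcal C,S)\ge T_0$, then $\mathcal R_T(\mathcal C,S)\ge\sqrt{T_0T}/(6m\sqrt d)$ for all $T\ge T_0$.*

## 4 Generic Combinatorial Spaces

Call $\mathcal C$ *$(r,D)$-expanding* if any $k\le r$ distinct members cover at least $k(m-D/2)$ elements. In such a collection, let $o_i$ count the elements of member $i$ that also lie in another member. An element of multiplicity $n\ge2$ contributes $n\le2(n-1)$ to $\sum_io_i$, so
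$$\sum_{i\le k}o_i\le kD.\tag{7}$$

**Lemma 7.** *An $(r,D)$-expanding space with $N\ge32$ is $(r,D,\omega)$-opaque for $\omega=m^{3D}r^2/N$.*

*Proof.* **(O1).** Distinct members share at most $D$ elements, so $\mathbf E|c\cap c'|\le m/N+D\le m/16$.

**(O3).** Let $M_c=w_{c(I)}w'_{c(I')}$, and suppose first that all variables are uniform signs. Among any $k\le r$ distinct members, (7) gives one with $o_i\le D$. Its monomial contains a variable that occurs in none of the others, so the product of the $k$ monomials has mean zero. The $M_c$ are thus $r$-wise independent uniform signs. As $r$ is even, their linear combinations have the same $r$th moments as for independent signs, whence
$$\Big\|\sum_c\gamma_cM_c\Big\|_r\le\Big(r\sum_c\gamma_c^2\Big)^{1/2}.$$
By the comparison with signs in Section 2, this holds for general $w,w'$. Take $\gamma_c=\mathbf E[M_c\mid V=v]$. Then (1) gives $\sum_c\gamma_c^2\le r\pi_v^{-2/r}$. Averaging over $v$ and $c$ yields the bound $2r/N\le\omega$.

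**(O2).** Let $F_c=\sum_{B\subseteq c,\,1\le|B|\le D}\alpha^{|B|}w_B$, so $|F_c|\le\Lambda$. Put $\beta=2\alpha D$. Given $o$ of its variables, the conditional mean of $F_c$ is at most
$$(1+\alpha)^o-1\le\alpha o\,e^{\alpha o}\le\beta e^{o/D}$$
in absolute value. Here we used $\alpha\le1/(2D)$ and $o\le2De^{o/(2D)}$.

The values $v$ with $\pi_v<2^{-r}$ have total probability at most $2^{-r/2}\le1/N$. Fix any other $v$, and suppose that $n$ members have $|\mathbf E[F_c\mid V=v]|>\frac1{4b}$. Let $F$ be the sum of their $F_c$, each multiplied by the sign of its conditional mean. By (1), $n/(4b)\le2\|F\|_r$.

Expand $\mathbf EF^r$ over $r$-tuples of these members. Consider a tuple in which exactly $s$ members occur once. Integrate out the variables that belong to one of these $s$ members and to no other member of the tuple. By (7), the tuple contributes at most $\beta^se^r\Lambda^{r-s}$ in absolute value.

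The other $r-s$ entries of the tuple use at most $(r-s)/2$ distinct members. There are therefore at most $\binom rsn^s(r\sqrt n)^{r-s}$ such tuples, and
$$\|F\|_r\le e\,(\beta n+\Lambda r\sqrt n).$$
Since $2e\beta\le1/(8b)$, it follows that $n\le(16eb\Lambda r)^2\le m^{3D}r^2-1$. The probability in (O2) is thus at most $\omega$. ∎

*Proof of Theorem 3.* Let $A\ge10$ be large. The hypotheses imply $\ln N\ge A$, so $m\ge A^{10}\ge m_0$. Let $r$ be the least even integer that is at least $d/m^{A-1}$, and let
$$D=\left\lceil\frac{6\ln N}{(A-4)\ln m}\right\rceil .$$
Then $m\le r\le2d/m^{A-1}$, $D\le m^{1/10}$ and $S\le r/m$.

Draw $N$ independent uniform $m$-subsets. Fix $k\le r$ of them and reveal their elements one at a time. Each element repeats an earlier one with conditional probability at most $2rm/d$. With $j=\lceil kD/2\rceil$, the probability of at least $j$ repeats is at most
$$\binom{km}{j}\Big(\frac{2rm}d\Big)^j\le\Big(\frac{11m^2r}d\Big)^j\le m^{-(A-4)kD/2}\le N^{-3k}.$$
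A union bound shows that, with probability at least $1-1/N$, the sets are distinct and form an $(r,D)$-expanding family. Conditioned on distinctness, the family is uniform. So all but a $1/N$ fraction of families are expanding, and Lemma 7 applies to them.

Let $T_0=\lfloor N^{1-\delta/2}\rfloor$. For $T\le T_0$,
$$T^{1+48/\ln m}\,m^{9D}r^2/N\le N^{-\delta/2+48/\ln m+54/(A-4)+3/A}\le1$$
once $A$ is large in terms of $\delta$. Theorem 4 gives $\mathcal R_T\ge T$ for these $T$. For $T>T_0$, Lemma 6 gives $\mathcal R_T\ge\sqrt{N^{1-\delta}T}$, because $72m^2d\le N^{\delta/2}$. ∎

## 5 Graphs of Polynomials

Theorem 4 also applies to an explicit space. Let $q$ be prime, and take the ground set $[m]\times\mathbb F_q$ in lexicographic order, so that $d=mq$. Let $\mathcal C$ consist of the graphs $\{(i,h(i)):i\in[m]\}$ of the polynomials $h$ over $\mathbb F_q$ of degree less than $K$, so that $N=q^K$. The decision problem is to fit a low-degree curve online, with a cost for each grid point.

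**Theorem 8** (An explicit space). *If $m\ge m_0$, $q\ge m^{12}$, $K\ge300$ and $K\ln q\le m^{1/10}$, then $\mathcal R_T(\mathcal C,S)\ge T$ for all $S\le d/m^{13}$ and $T\le m^{K/300}$.*

The proof is in Appendix B. For $m=q^{\Omega(1)}$ the horizon is $N^{\Omega(1)}$. For $K=\lceil\ln q\rceil$ and $m=\mathrm{polylog}(d)$ it is still superpolynomial in $d$.

## 6 Matroid and Transportation Polytopes

The memory requirement depends on the polytope $\mathrm{conv}(\phi(\mathcal C))$, and not only on $d$ and $m$. We consider two classes from [1]:

- the bases of a matroid of rank $m$ on $[d]$, for which we put $\kappa=m\ln(d+1)$;
- the integer $n_1\times n_2$ transportation matrices with given margins and total supply $m$, for which $d=n_1n_2$ and we put $\kappa=n_1+n_2$.

**Theorem 9** (Small memory on structured polytopes). *In both cases, for every $\varepsilon\in(0,1)$ there is an algorithm with $\varepsilon^{-2}\kappa\,\mathrm{polylog}(dT)$ bits and expected regret at most $\varepsilon mT+m\sqrt{dT}\,\mathrm{polylog}(dT)$.*

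In particular, every matroid admits regret $T/2$ with $m^3\,\mathrm{polylog}(dT)$ bits once $T\ge m^2d\,\mathrm{polylog}(d)$. The algorithm runs several expert algorithms in series, an idea used by Streeter and Golovin [18].

*Proof.* Let $\mathcal P=\mathrm{conv}(\phi(\mathcal C))$. We first find a set $\mathcal Y$ of at most $e^\kappa$ pairs $(y,\rho)\in[0,1]^d\times[0,m]$, each satisfying $y\cdot x\le\rho$ on $\mathcal P$, such that every $z\in\mathbb R^d_+$ has some $x\in\mathcal P$ with
$$\sum_e(z_e-x_e)_+\le\max_{(y,\rho)\in\mathcal Y}(y\cdot z-\rho).\tag{8}$$

For a matroid, take the indicator and rank of each flat. There are at most $(d+1)^m$ flats. By Edmonds' min-max formula [20], removing mass equal to the right side of (8) brings $z$ into the independence polytope. Every point of that polytope lies below a point of $\mathcal P$.

For transportation, take one pair for each set of locations. Here $y$ marks the routes touching the set, and $\rho$ is its total supply and demand, capped at $m$. By max-flow min-cut, removing at most the right side of (8) leaves a matrix that exceeds no margin. Such a matrix extends to a point of $\mathcal P$.

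Now run $M=\lceil2\kappa/\varepsilon^2\rceil$ independent copies of the algorithm of Theorem 2, with expert set $[d]$. Their states are the only memory. On trial $t$, copy $j$ proposes an element $e_j$. Let $z$ be $m/M$ times the sum of the corresponding unit vectors. Choose $x^t$ by (8), and draw $c^t$ with $\mathbf E\phi(c^t)=x^t$.

Within the trial, run Hedge on $\mathcal Y$ for $M$ steps, where $(y,\rho)$ gains $y_{e_j}-\rho/m\in[-1,1]$ at step $j$. Its regret is at most $\sqrt{2M\kappa}\le\varepsilon M$. Let $(y^{t,j},\rho^{t,j})$ be the mean of its distribution before step $j$, and give copy $j$ the loss vector $\frac12(\ell^t+y^{t,j})$. Since $x^t$ and $z$ both have total mass $m$, (8) yields
$$\ell^t\cdot x^t\le\ell^t\cdot z+\sum_e(z_e-x^t_e)_+\le\frac1M\sum_j\Big(m\,(\ell^t+y^{t,j})_{e_j}-\rho^{t,j}\Big)+\varepsilon m .$$

The losses of copy $j$ depend only on the adversary and on copies $1,\dots,j-1$, so they are oblivious for copy $j$. Apply Theorem 2 against the mixture $x^*/m$, for any $x^*\in\mathcal P$, and use $y^{t,j}\cdot x^*\le\rho^{t,j}$. For each $j$, the expected sum over $t$ of the bracketed term is then at most $\sum_t\ell^t\cdot x^*+m\sqrt{dT}\,\mathrm{polylog}(dT)$. ∎

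## 7 Conclusion

For generic spaces in the range of Theorem 3, the $d$-dimensional state of mirror descent cannot be compressed by more than a factor $\mathrm{poly}(m)\log T$ without losing almost everything the representation provides. Matroid and transportation polytopes allow much more compression. Our hard losses are not i.i.d., and the regret they force per trial is a $1/m$ fraction of the largest possible loss. Whether similar bounds hold for i.i.d. losses, or for a constant fraction, remains open.

## References

[1] A. Rajkumar and S. Agarwal. Online decision-making in general combinatorial spaces. NIPS, 2014.

[2] W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. COLT, 2010.

[3] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[4] S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning, 2012.

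[5] V. Srinivas, D. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. STOC, 2022.

[6] B. Peng and F. Zhang. Online prediction in sub-linear space. SODA, 2023.

[7] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.

[8] V. Braverman, S. Garg, C. Wang, D. Woodruff and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[10] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.

[11] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[12] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

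[13] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

[14] S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS, 2017.

[15] M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. FOCS, 2018.

[16] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

[17] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

[18] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

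## A Supplement to Section 3 (A Lower Bound for Algorithms with Small Memory)

### A.1 A Chain Rule for the Hellinger Distance

An inequality of the following kind is due to Jayram [17]. We include a short proof.

**Lemma 10.** *Let $p,\tilde p$ be laws of a finite-valued sequence $(U_1,\dots,U_b)$, with transitions $p_i,\tilde p_i$ that may depend on the past. Then $H^2(p,\tilde p)\le30\sum_i\mathbf E_{\tilde p}H^2(p_i,\tilde p_i)$.*

*Proof.* Let $\tau$ be the first $i$ with $p(u_{\le i})>4\tilde p(u_{\le i})$, or $\infty$ if there is none. Let $p'$ use the transitions $p_i$ for $i\le\tau$ and $\tilde p_i$ afterwards. Telescoping $H^2(p',\tilde p)=2-2\sum\sqrt{p'\tilde p}$ over prefixes gives
$$H^2(p',\tilde p)=\sum_i\sum_{u_{<i}:\,\tau\ge i}\sqrt{p(u_{<i})\tilde p(u_{<i})}\;H^2(p_i,\tilde p_i)\le2\sum_i\mathbf E_{\tilde p}H^2(p_i,\tilde p_i).$$

On the event $E=\{\tau\le b\}$ we have $p'\ge4\tilde p$, so $p'(E)\le4H^2(p',\tilde p)$. Outside $E$ we have $p=p'$, so $H^2(p,p')\le2p'(E)\le8H^2(p',\tilde p)$. The triangle inequality and $2(1+\sqrt8)^2\le30$ finish the proof. ∎

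### A.2 Proof of Lemma 6

Let $L=\lfloor T/T_0\rfloor$ and $\lambda=1/(2m\sqrt{dL})$. Given $\ell^1,\dots,\ell^{T_0}$, replace each $\ell^s$ by a block of $L$ vectors whose entries are independent bits with means $\frac12+\lambda(\ell^s_e-\frac12)$. Pad with zero vectors to length $T$. By Pinsker's inequality, each block is within total variation $\lambda\sqrt{dL}=1/(2m)$ of a block of fair bits.

From an $S$-bit algorithm $\mathcal A$ for horizon $T$, build an $S$-bit algorithm $\mathcal A'$ for horizon $T_0$. On trial $s$, it holds the state of $\mathcal A$ at the start of block $s$. To predict, it runs a copy of $\mathcal A$ on fair bits and outputs the prediction made at a uniformly random time in the block. After seeing $\ell^s$, it advances the stored state through a block generated from $\ell^s$.

Let $c'$ be the prediction of $\mathcal A'$ on trial $s$, and fix $c\in\mathcal C$. All structures have $m$ elements, and $\phi(\cdot)\cdot\ell^s\in[0,m]$. The expected regret of $\mathcal A$ against $c$ in block $s$ is therefore at least
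$$\lambda L\Big(\mathbf E\big[(\phi(c')-\phi(c))\cdot\ell^s\big]-\tfrac12\Big).$$
Sum over $s$, and take the supremum over $c$ and the sequence. Since $\mathcal R_{T_0}\ge T_0$ and $L\ge T/(2T_0)$, the worst-case expected regret of $\mathcal A$ is at least $\lambda LT_0/2\ge\sqrt{T_0T}/(6m\sqrt d)$. ∎

## B Supplement to Section 5 (Graphs of Polynomials)

*Proof of Theorem 8.* Take $D=\lfloor K/300\rfloor$ and an even $r\in[q/m^{11},q/m^{10}]$. We show that $\mathcal C$ is $(r,D,m^{-10D})$-opaque. Theorem 4 then applies, since $S\le r/m$, $T\le N$ and $T^{1+48/\ln m}\le T^2\le m^{4D}$.

The values of a uniform $c$ at any $K$ positions are independent and uniform. In particular, (O1) holds.

Fix $v$, $I$ and $I'$. Let $M_c=w_{c(I)}w'_{c(I')}$ and $\gamma_c=\mathbf E[M_c\mid V=v]$. Suppose $c$ has any law under which its values at $j$ given positions of $I\cup I'$ are independent and uniform. We claim that
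$$\mathbf E_c\gamma_c^2\le\pi_v^{-2/r}(r/q)^j.\tag{9}$$

To see this, let $F=\mathbf E_c[\gamma_cM_c]$. At each of the $j$ positions choose one of the families $w,w'$ that occurs there, and condition on all other variables. Then $F$ is homogeneous and multilinear of degree $j$. Its coefficient indexed by $x\in\mathbb F_q^j$ is at most $q^{-j}\,\mathbf E[\,|\gamma_c|\mid c\text{ has values }x]$ in absolute value. The squared coefficients thus sum to at most $q^{-j}\mathbf E_c\gamma_c^2$, and Bonami's inequality gives $\|F\|_r^2\le(r/q)^j\mathbf E_c\gamma_c^2$. Since $\mathbf E[F\mid V=v]=\mathbf E_c\gamma_c^2$, (1) proves (9).

Taking $j=D+1$ in (9) and averaging over $v$ proves (O3).

For (O2), fix $1\le n\le D$ and put
$$k=\lfloor K/n\rfloor,\qquad Y_n=\alpha^n\sum_{|I|=n}\big|\mathbf E[w_{c(I)}\mid V,c]\big| .$$
Expand $Y_n^k$ over tuples $I_1,\dots,I_k$. Each tuple involves at most $K$ positions. Given the earlier sets, at most $m^jK^{n-j}$ choices of $I_l$ have exactly $j$ new positions. By (9), averaging the $l$th conditional expectation in absolute value over the values at these positions gives at most $\pi_v^{-1/r}(r/q)^{j/2}$.

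Integrate the factors from last to first, and use $m\sqrt{r/q}\le1$ and (1):
$$\mathbf EY_n^k\le\mathbf E\big[\pi_V^{-k/r}\big]\,(2\alpha^nK^n)^k\le(4\alpha K)^{nk}.$$
As $nk\ge K/2$, Markov's inequality gives
$$\mathbf P\big(Y_n>(8b)^{-n}\big)\le(32b\alpha K)^{K/2}\le(64m^{-1/10})^{K/2}.$$
Finally, $\sum_{n\ge1}(8b)^{-n}\le1/(4b)$. The probability in (O2) is therefore at most $D(64m^{-1/10})^{K/2}\le m^{-K/30}\le m^{-10D}$. ∎
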